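# When Formal Contracts Attain the Dec-POMDP Optimum Without Seeing Private Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formal contracts are zero-sum reward transfers that agents sign before play. In a fully observable Markov game, they enforce an optimal policy by fining departures from it. In a partially observable game, the right action depends on private observations, so a contract cannot tell who departed. Haupt et al. (2022) asked whether contracts can still bring selfish agents to the optimum of the associated Dec-POMDP. We study this question for finite games in which contracts see actions and may depend on the past. Suppose that contracts also see states, and that the agents' observations are independent given states and actions. Then an explicit bounded contract makes every coarse correlated equilibrium exactly optimal. For arbitrary observations, we take a finite horizon and let contracts collect sealed reports and send private random prompts. If rewards are contractible, we determine the supremum of worst-equilibrium welfare over these contracts. It is the Dec-POMDP optimum over policies that use only belief hierarchies about what the contract sees, and it can be an arbitrarily small fraction of the full optimum. However, if every agent has at least two actions, then for almost every observation kernel these contracts approach the full optimum while seeing nothing of the game except actions.

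## 1 Introduction

We ask how much cooperation a contract can obtain from selfish agents who know things that the contract does not. Haupt et al. (2022) showed that a contracting stage resolves social dilemmas in fully observable Markov games. Their proof uses a forcing contract, which fines any agent who leaves the optimal policy. It extends to partial observability when deviations are detected with probability one.

Private sensors break this argument. An agent who ignores a polluted river may be shirking, or may have seen clean water. The natural benchmark is then the Dec-POMDP in which the same agents, with the same sensors, maximize their total reward. Haupt et al. (Section 4.4) ask whether contracts attain it. They outline an argument for games whose state reveals every private history, so that forcing is possible again.

A small example suggests another route. A river is polluted or clean with equal probability. Two agents have independent sensors, each correct with probability $0.9$, and each chooses to clean or to harvest. Let $e_i=1$ if agent $i$'s task suits the river and $e_i=0$ otherwise. The total reward is $e_1e_2$, and following the sensors yields $0.81$. Splitting the reward equally does not ensure this, since "both always harvest" is then an equilibrium worth $0.5$. Split it instead as

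$$
\underbrace{0.405+0.9\,(e_1-0.9)}_{\text{agent 1}}\;+\;\underbrace{0.405+e_1\,(e_2-0.9)}_{\text{agent 2}}\;=\;e_1e_2 .
$$

An agent who follows its sensor now expects $0.405$ whatever the other does. So every equilibrium has welfare $0.81$, although no deviation is ever proved. Guarantees that add up to the optimum are an idea of Csóka (2006) and Csóka et al. (2024) from mechanism design. We determine how far contracts on a partially observable game can take it.

Throughout, games are finite, actions are contractible, and contracts may depend on the past. We make four contributions.

1. If states are contractible and observations are conditionally independent, an explicit bounded contract makes every coarse correlated equilibrium attain the Dec-POMDP optimum (Theorem 2). It needs no messages, and the horizon may be infinite.
2. For arbitrary observations, a finite horizon and contractible rewards, we give an exact formula for the worst-equilibrium welfare that *audited* contracts can approach (Theorem 4). These contracts may collect sealed reports and send private random prompts.
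3. If every agent has at least two actions, then for almost every observation kernel, audited contracts on actions alone approach the finite-horizon optimum (Corollary 6).
4. We show that memoryless contracts, and correlation hidden from the contract, can each lose almost all welfare (Example 1).

Section 2 sets up the model. Section 3 treats independent observations, and Section 4 arbitrary ones. Section 5 reviews related work, and Section 6 discusses limitations. The appendix contains the proofs that are only sketched in the text.

## 2 Formal Contracting with Private Observations

### 2.1 Background

**Games.** A partially observable Markov game (POMG) has $n\ge2$ agents, a finite state space $S$ with initial state $s_0$, and finite action and observation sets. Step $t$ proceeds as follows.

- Agent $i$ chooses $a_{i,t}\in A_i$, knowing its history $h_{i,t}=(a_{i,0},o_{i,1},\dots,a_{i,t-1},o_{i,t})$.
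- It earns $R_i(s_t,\mathbf a_t)\in[-R_{\max},R_{\max}]$.
- The next state is $s_{t+1}\sim T(s_t,\mathbf a_t)$.
- Observations $(o_{0,t+1},o_{1,t+1},\dots,o_{n,t+1})$ are drawn from $O(s_t,\mathbf a_t,s_{t+1})$. The component $o_0$ goes to the contract.

Either the horizon $H$ is finite and the discount factor satisfies $\gamma\le1$, or $H=\infty$ and $\gamma<1$. Put $L=\sum_{t<H}\gamma^t$.

Observations are *independent* if, given $(s_t,\mathbf a_t,s_{t+1})$, the agents' observations are independent draws from kernels $O_1,\dots,O_n$. This corresponds to the model of Haupt et al., which specifies one observation distribution per agent. Such observations may still be strongly correlated through the state.

**Welfare.** A policy $\pi_i$ maps histories to distributions over actions. Let $V_i(\pi)$ be agent $i$'s expected discounted reward and $W(\pi)=\sum_iV_i(\pi)$. The *Dec-POMDP optimum* is $\mathrm{OPT}=\max_\pi W(\pi)$. It is attained because policies form a compact set in the product topology and $W$ is continuous.

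### 2.2 The Contracting Augmentation

The *record* at step $t$ is $x_t=(\mathbf a_0,o_{0,1},\dots,\mathbf a_{t-1},o_{0,t})$. *States are contractible* if $o_{0,t}=s_t$. *Rewards are contractible* if the record determines all rewards earned.

A *contract* consists of a signing transfer and uniformly bounded transfers $\theta_t(x_{t+1})\in\mathbb R^n$, which are added to the rewards of step $t$. Every transfer vector sums to zero. Agents do not observe transfers during the episode. We write $U_i$ for agent $i$'s value including transfers, so that $\sum_iU_i=W$. Haupt et al. define contracts without memory. Example 1 shows why we need it.

In the *augmented game*, agent 1 proposes a contract and the others vote on it in turn. If anyone rejects, a fixed Nash equilibrium of the original game is played, with values $d_1,\dots,d_n$. As in Haupt et al., this play does not depend on the rejected proposal. Voting in turn excludes equilibria in which each agent rejects only because another does. An *equilibrium* of the augmented game specifies a Nash equilibrium after every signed contract, an optimal vote at every voting node, and an optimal proposal.

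### 2.3 Secured Values

For a distribution $\mu$ over policy profiles, agent $i$'s regret under a contract is

$$
r_i(\mu)=\sup_{\pi_i'}\ \mathbb E_{\pi\sim\mu}\big[U_i(\pi_i',\pi_{-i})-U_i(\pi)\big].
$$

The distribution is a *coarse correlated equilibrium* (CCE) if no regret is positive. Every Nash equilibrium, and hence every refinement of it, is a CCE. If $\mu$ is the empirical distribution of a training run, $r_i(\mu)$ is agent $i$'s average external regret.

**Definition 1.** A contract *secures* $c\in\mathbb R^n$ if each agent $i$ has a strategy $\sigma_i$ with $U_i(\sigma_i,\pi_{-i})\ge c_i$ for all $\pi_{-i}$.

**Proposition 1.** *If a contract secures $c$, then every $\mu$ satisfies $U_i(\mu)\ge c_i-r_i(\mu)$ for all $i$, and therefore*

$$
W(\mu)\ge\sum_ic_i-\sum_ir_i(\mu).
$$

*Proof.* Take $\pi_i'=\sigma_i$ in the definition of regret, and sum over $i$. ∎

## 3 Contracts on States and Actions Attain the Optimum under Independent Observations

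**Theorem 2 (Optimality of Contracting).** *Suppose that observations are independent and that states and actions are contractible. Let $\pi$ be any policy profile, and let $\sum_ic_i=W(\pi)$. There is a contract, with per-step transfers at most $4nLR_{\max}$ in absolute value, such that:*

1. *agent $i$ obtains exactly $c_i$ by following $\pi_i$, whatever the others do, even if they pool their observations and see the record;*
2. *every distribution $\mu$ over policy profiles satisfies $W(\mu)\ge W(\pi)-\sum_ir_i(\mu)$;*
3. *if $W(\pi)=\mathrm{OPT}$, then $\pi$ is a Nash equilibrium, and every CCE has welfare $\mathrm{OPT}$ and values $c$.*

For optimal $\pi$, the second statement bounds the welfare lost during training by the sum of the agents' own regrets. It makes no assumption about their algorithms.

*Proof sketch.* The contract cannot compute what an obedient agent would do, but it can compute the distribution $\kappa_i(\cdot\mid x_t)$ of that action given the record. By independence, this distribution does not depend on how the others behave. Treat $\kappa$ as a policy profile and reveal the agents' actions one at a time. Each agent is credited with the change that its action makes to the expected total reward under $\kappa$. An obedient agent's credit has mean zero, and in expectation the credits add up to actual welfare minus $W(\pi)$. ∎

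The full proof is in Appendix A.1. In a fully observable game with Markov $\pi$, we can take $\kappa=\pi$, and the contract needs no memory.

**Corollary 3.** *Under the assumptions of Theorem 2, the augmented game has an equilibrium, and every equilibrium has welfare $\mathrm{OPT}$.*

*Proof.* Each voter $j$ obtains at least $d_j$, because it can reject. For $\eta>0$, the proposer can offer the contract of Theorem 2 with optimal $\pi$ and $c_j=d_j+\eta$ for $j\ge2$. By backward induction on the votes, it is accepted. So the proposer obtains at least $\mathrm{OPT}-\sum_{j\ge2}d_j-(n-1)\eta$. Adding these bounds and letting $\eta\to0$ proves the second claim.

For existence, note that a Nash equilibrium exists after every contract. If $H=\infty$, take a limit of equilibria of finite truncations. Fix one for each contract, and let voter $j$ accept exactly when it yields at least $d_j$. Then no proposal gives the proposer more than $\mathrm{OPT}-\sum_{j\ge2}d_j$, and the contract above with $\eta=0$ gives exactly that. ∎

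## 4 Beliefs about the Record Determine What Audited Contracts Can Enforce

We now allow any kernel $O$. Observations may be correlated in ways that the record does not explain, for example through a state that the contract cannot see. In this section $H$ is finite.

**Definition 2 (Audited Contract).** An *audited contract* specifies finite report sets and finite-valued *dice*, one for each agent and step. The dice are drawn independently of the game. At step $t<H$, agent $i$ files a report that only the contract sees, then privately sees its die, and then acts. It files a last report at $t=H$. The total transfer is a zero-sum function of the *transcript*, which consists of the record, the reports and the dice.

Reports and dice pass no observations between agents, so welfare is still at most $\mathrm{OPT}$. Section 2.3 applies to the enlarged strategies. Define

$$
\mathcal W=\sup_\theta\ \min_{\text{Nash equilibria }\pi\text{ under }\theta}W(\pi),
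\qquad
\mathcal G=\sup\Big\{\sum_ic_i:\ \text{some }\theta\text{ secures }c\Big\},
$$

where $\theta$ ranges over audited contracts. The quantity $\mathcal W$ is the Nash analogue of the worst-case welfare $\mathcal W(\mathcal C)$ of Haupt et al. By Proposition 1, $\mathcal G\le\mathcal W$.

### 4.1 Grounded Policies

Let $P^u$ be the law of the trajectory when all actions are independent and uniform. Every trajectory that can occur has positive probability under $P^u$. Call each pair $(i,t)$ with $0\le t\le H$ a *self*. Starting from the full record, define

$$
Y^0=x_H,\qquad b^k_{i,t}=P^u(Y^k\in\cdot\mid h_{i,t}),\qquad Y^{k+1}=\big(Y^k,(b^k_{i,t})_{i,t}\big).
$$

Thus $b^0$ is a belief about the record, $b^1$ is a belief about the record and all first beliefs, and so on. There are finitely many trajectories, so for some $K$ the variable $Y^{K+1}$ is a function of $Y^K$. Take the least such $K$, and put $Y=Y^K$ and $g_{i,t}=b^K_{i,t}$.

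**Definition 3 (Grounded Policy).** A deterministic policy is *grounded* if its action at step $t$ depends on $h_{i,t}$ only through $g_{i,t}$. Let $\mathrm{OPT}^{\mathrm g}$ be the largest welfare of a grounded profile.

The grounded policies are found by a finite partition refinement that involves neither contracts nor equilibria.

**Theorem 4 (The Value of Contracting).** *Consider a finite-horizon POMG with contractible actions.*

1. *Every $c$ with $\sum_ic_i<\mathrm{OPT}^{\mathrm g}$ is secured by an audited contract.*
2. *If rewards are also contractible, every audited contract has a Nash equilibrium with welfare at most $\mathrm{OPT}^{\mathrm g}$.*

*Hence, when actions and rewards are contractible,*

$$
\mathcal W=\mathcal G=\mathrm{OPT}^{\mathrm g}.
$$

So any welfare level that can be approached in all Nash equilibria can also be approached in all CCEs, and even through individual guarantees. With contractible rewards, the best equilibrium under equal sharing attains $\mathrm{OPT}$. The price of insisting on all equilibria is therefore exactly $\mathrm{OPT}-\mathrm{OPT}^{\mathrm g}$.

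The first part rests on a duality. Fix the report sets and dice, and let $p(\cdot\mid\pi)$ be the law of the transcript. An *alibi* for a profile $\sigma$ is a tuple $(\rho^1,\dots,\rho^n)$ with two properties. Each $\rho^i$ is a distribution over pure strategy profiles of the agents other than $i$, and $p(\cdot\mid\sigma_i,\rho^i)$ is the same for all $i$. Facing this law of transcripts, every agent can claim to have obeyed.

**Lemma 5.** *For every profile $\sigma$,*

$$
\max_\theta\sum_i\min_{\pi_{-i}}U_i(\sigma_i,\pi_{-i})=\min_{\text{alibis }\rho}\ \sum_iV_i(\sigma_i,\rho^i).
$$

*Proof.* The left side is the linear program that maximizes $\sum_ic_i$ subject to

$$
c_i\le V_i(\sigma_i,\pi_{-i})+\sum_zp(z\mid\sigma_i,\pi_{-i})\,\theta_i(z),
\qquad \sum_i\theta_i(z)=0,
$$

for all $i$, pure $\pi_{-i}$ and transcripts $z$. Give these constraints multipliers $\rho^i(\pi_{-i})\ge0$ and $\nu(z)$. The free variable $c_i$ forces $\rho^i$ to sum to one. The free variable $\theta_i(z)$ forces $p(z\mid\sigma_i,\rho^i)=\nu(z)$. So the dual is the right side. The primal is feasible with $\theta=0$, and the dual with $\rho^i=\sigma_{-i}$, so strong duality applies. ∎

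*Proof sketch of Theorem 4.* For the first part, agents report $g_{i,t}$ and follow an optimal grounded policy, except when a die prescribes a random action. We show that in every alibi all agents really do this. The induction climbs the belief hierarchy while all actions are random, and then releases one agent's actions one step at a time. Lemma 5 then supplies the transfers. For the second part, grounded strategies always have a grounded best response, so every contract has a grounded equilibrium. ∎

The full proof is in Appendices A.2 and A.3.

### 4.2 Actions Alone Almost Always Suffice

**Corollary 6.** *Fix a finite horizon and a transition function, and let every agent have at least two actions. Suppose the record contains only actions. For Lebesgue-almost every observation kernel, the following holds for all rewards and all $\varepsilon>0$: under some audited contract, every CCE has welfare at least $\mathrm{OPT}-\varepsilon$. The same is true for almost every kernel with independent observations.*

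*Proof.* We may restrict attention to kernels with full support. We show that $b^0_{i,t}$ almost always determines $h_{i,t}$. Then every deterministic policy is grounded, and the first part of Theorem 4 applies.

Histories with different own actions give different beliefs about the record. So let $h$ and $h'$ differ in the observation at step $k$. Fix $j\ne i$ and $\alpha\in A_j$. The difference

$$
P^u(a_{j,k-1}=\alpha\mid h)-P^u(a_{j,k-1}=\alpha\mid h')
$$

is a rational function of the kernel. Consider independent observations where $O_i$ depends only on $a_j$, has distinct positive entries when $a_j=\alpha$, and is uniform otherwise. For this kernel, the probability of $a_{j,k-1}=\alpha$ given the history is an injective function of $o_{i,k}$. The rational function is therefore not identically zero in either family of kernels, and it vanishes only on a null set. There are finitely many pairs of histories. ∎

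### 4.3 Necessity of the Assumptions

**Example 1 (A Shared Key).** Two agents have actions in $\mathbb Z_m$, with $H=3$ and $\gamma=1$. The state at step 1 is a uniform pair $(y,z)\in\mathbb Z_m^2$. Agent 1 observes $z$, agent 2 observes $y-z$, and they observe nothing else. The state at step 2 is $y$ alone. At that step, each agent earns $1/2$ if $a_1+a_2=y$. There are no other rewards.

Playing one's observation gives $\mathrm{OPT}=1$. The observations are functions of the state, hence independent in our sense. If states are contractible, Theorem 2 therefore makes every equilibrium optimal.

*Memory is needed.* Suppose that transfers depend only on the current state and actions. Actions affect neither states nor observations, so equilibria of the separate steps combine into an equilibrium of the game. Each agent's history is independent of $y$. At step 2, an equilibrium of the matrix game averaged over $y$ is therefore an equilibrium that ignores observations. Its welfare is $1/m$.

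*Hidden correlation is costly.* Suppose that the record shows actions and $y$, but never $z$. Rewards are contractible. Under $P^u$, each agent's observation is independent of the record. Hence $b^0_{i,t}$ depends only on own actions, $K=0$, and grounded policies ignore observations. By Theorem 4, $\mathcal W=1/m$.

*Transfers in Theorem 4 have no uniform bound.* Suppose that the record also shows $z$ with probability $\eta>0$. Then $b^0$ determines each agent's observation, so $\mathcal G=1$. Let a contract with transfers bounded by $B$ secure a total of $C$. Setting $\eta=0$ changes each expected transfer by at most $2B\eta$. Hence $C-4B\eta\le1/m$, that is, $B\ge(C-1/m)/(4\eta)$.

## 5 Related Work

Our results connect work in multi-agent learning with work in mechanism design.

The contracting model and the Dec-POMDP question are due to Haupt et al. (2022). Later work studies payments from a principal in Markov games (Ivanov et al. 2024) and learning versions of the Coase theorem for two players (Scheid et al. 2024; Helou 2026). Liu et al. (2026) support optimal profiles of finite games as equilibria through mediated, budget-balanced transfers. Banerjee et al. (2025) implement social choice functions in unique correlated equilibrium. To our knowledge, none of these works controls all equilibria when the optimal policy depends on noncontractible private observations.

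The closest precursors of Theorem 2 are dynamic mechanisms. Athey and Segal (2013) make truthful reporting an efficient, budget-balanced equilibrium for independent private types. Csóka (2006) and Csóka et al. (2024) process reports one at a time and obtain guarantees that sum to the optimum. We take both the guarantee and the sequential accounting from them. The same telescoping sum is known in cooperative learning as the multi-agent advantage decomposition (Kuba et al. 2022). Theorem 2 differs in that agents hold correlated information about a common state and report nothing. The step that permits this is the passage from $\pi_i$ to $\kappa_i$. It gives the record a dynamic form of the product structure of Fudenberg et al. (1994).

Grounded policies adapt the measurability condition of Abreu and Matsushima (1992), which concerns static implementation, and the belief hierarchies of Mertens and Zamir (1985). It is known that information outside such hierarchies can matter in games (Ely and Pęski 2006), and Example 1 uses a familiar device from that literature. Scoring reports against correlated information goes back to Crémer and McLean (1988) and to peer prediction (Miller et al. 2005). Liu (2018) uses correlation over time to obtain an efficient equilibrium. Theorem 4 concerns the worst equilibrium of a game in which agents act for themselves and their actions shape later information. It also yields individual guarantees with exact budget balance, even for two agents.

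Lemma 5 follows the duality method of Legros and Matsushima (1991) and Rahman and Obara (2010), who use it to support one equilibrium. Secret random instructions as a test of honesty appear in Rahman (2012).

## 6 Discussion

### 6.1 Limitations

Our results assume contractible actions, risk-neutral agents who can pay any transfer, and a contract designer who knows the model. Theorem 4 identifies a supremum, and its contracts come from a very large linear program. Without contractible rewards, we prove only the lower bound $\mathcal W\ge\mathrm{OPT}^{\mathrm g}$. We do not know the corresponding formula for contracts without reports and dice.

### 6.2 Scaling

Solving a finite-horizon Dec-POMDP is NEXP-hard (Bernstein et al. 2002), and contracts do not remove this difficulty. Theorem 2, however, accepts any profile $\pi$. Under its assumptions, the output of any cooperative learning algorithm becomes a welfare floor for selfish learners. The contract consists of a centralized critic and one action predictor per agent. How well learned versions of these perform is an empirical question.

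### 6.3 Fairness

In Corollary 3, the proposer takes the whole surplus. This comes from the bargaining rule. Theorem 2 secures any division of the optimum, including an equal split of the gains, and it protects each obedient agent's share against the mistakes of the others.

## Appendix A Omitted Proofs

### A.1 Proof of Theorem 2

**Predicting an obedient agent.** For a record $x_t$ and an action $\alpha\in A_i$, define

$$
q_i(x_t,\alpha)=\sum_{o_{i,1},\dots,o_{i,t}}\pi_i(\alpha\mid h_{i,t})\prod_{k<t}\pi_i(a_{i,k}\mid h_{i,k})\,O_i(o_{i,k+1}\mid s_k,\mathbf a_k,s_{k+1}).
$$

Let $\kappa_i(\cdot\mid x_t)$ be the distribution proportional to $q_i(x_t,\cdot)$. If that vector is zero, choose any distribution.

Suppose that agent $i$ follows $\pi_i$. Let the others use any joint randomized rule based on their own histories and the record. The probability of $(x_t,\mathbf a_t)$ together with all private observations is a product of three factors: the state transitions, the summand above with $\alpha=a_{i,t}$, and a factor for the other agents. By independence, the last factor involves neither $i$'s observations nor $a_{i,t}$. Summing over private observations gives

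$$
\mathbb P(x_t,\mathbf a_t)=q_i(x_t,a_{i,t})\,f(x_t,\mathbf a_{-i,t})
$$

for some function $f$. Consequently, almost surely,

$$
\mathbb P(a_{i,t}=\alpha\mid x_t,\mathbf a_{-i,t})=\kappa_i(\alpha\mid x_t).\tag{1}
$$

If all agents follow $\pi$, the same calculation gives

$$
\mathbb P(x_t,\mathbf a_t)=\prod_{k<t}T(s_{k+1}\mid s_k,\mathbf a_k)\prod_jq_j(x_t,a_{j,t}).
$$

So $\mathbf a_t$ has conditional law $\prod_j\kappa_j(\cdot\mid x_t)$. The record thus has the same law under $\pi$ as under the record-dependent profile $\kappa$.

**The contract.** Let $R=\sum_iR_i$. For every record $x_t$, let $v(x_t)$ be the expected discounted total reward from step $t$ onward when actions are drawn from $\kappa$. If $H$ is finite, then $v(x_H)=0$. We have just shown that $v(x_0)=W(\pi)$. Put

$$
Q(x_t,\mathbf a)=R(s_t,\mathbf a)+\gamma\sum_{s'}T(s'\mid s_t,\mathbf a)\,v(x_t,\mathbf a,s').
$$

Let $Q_i(x_t,a_1,\dots,a_i)$ be the expectation of $Q$ when $a_{i+1},\dots,a_n$ are drawn from $\kappa(\cdot\mid x_t)$. Then $Q_0=v$ and $Q_n=Q$. Let $\Delta_{i,t}=Q_i-Q_{i-1}$, evaluated at $(x_t,\mathbf a_t)$. The contract pays agent $i$ the amount $c_i-W(\pi)/n$ at signing, and at step $t$ it pays

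$$
\theta_{i,t}=\frac1nR(s_t,\mathbf a_t)-R_i(s_t,\mathbf a_t)+\Delta_{i,t}-\frac1n\sum_j\Delta_{j,t}.
$$

These transfers sum to zero. Each $|Q_i|$ is at most $nLR_{\max}$, and $\sum_j\Delta_{j,t}=Q-v$. Hence

$$
|\theta_{i,t}|\le(2+2nL+2L)R_{\max}\le4nLR_{\max}.
$$

**Values.** Under any play,

$$
\mathbb E\sum_j\Delta_{j,t}=\mathbb E\big[R(s_t,\mathbf a_t)+\gamma v(x_{t+1})-v(x_t)\big].
$$

Multiply by $\gamma^t$ and sum over $t$. The sum telescopes to $W-W(\pi)$, where $W$ is the welfare of that play. Therefore

$$
U_i=c_i+\mathbb E\sum_t\gamma^t\Delta_{i,t}.
$$

If agent $i$ follows $\pi_i$, then (1) gives $\mathbb E[\Delta_{i,t}\mid x_t,\mathbf a_{-i,t}]=0$. This proves the first statement. The second follows from Proposition 1.

Now let $\pi$ be optimal. In a CCE, $U_i\ge c_i$ for all $i$, while $\sum_iU_i\le\mathrm{OPT}=\sum_ic_i$. So all these inequalities are equalities. If only agent $i$ deviates from $\pi$, every other agent $j$ keeps $c_j$, and agent $i$ obtains at most $\mathrm{OPT}-\sum_{j\ne i}c_j=c_i$. So $\pi$ is a Nash equilibrium. ∎

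### A.2 Proof of Theorem 4, Part 1

Let $\pi^*$ be an optimal grounded profile, and fix $\delta\in(0,1)$. The report set of self $(i,t)$ is the set of possible values of $g_{i,t}$. The dice are independent. Each is blank with probability $1-\delta$. Otherwise it is an *audit* and shows a uniform element of $A_i$.

An agent *obeys* if it plays the action shown after an audit, and after a blank plays the action that $\pi^*$ assigns to its current report. Let $\sigma_i$ report $g_{i,t}$ truthfully and obey. Some audit occurs with probability at most $nH\delta$, so

$$
W(\sigma)\ge\mathrm{OPT}^{\mathrm g}-2n^2H^2R_{\max}\delta.
$$

Choose $\delta$ so small that $W(\sigma)\ge\sum_ic_i$.

Fix an alibi for $\sigma$, and call the play $(\sigma_i,\rho^i)$ *world $i$*. All worlds have the same law of transcripts. Agent $j$ obeys in world $j$, and obedience can be read off the transcript. Hence all agents obey almost surely in every world.

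For $0\le t\le H$, let $E_{j,t}$ be the event that all dice are audits, except possibly those of agent $j$ at steps before $t$. This event has positive probability and is determined by the transcript.

**Claim.** *For all $t$ and $j$, and in every world, all reports are truthful almost surely on $E_{j,t}$.*

We use induction on $t$. Fix $t$ and $j$. If $t=0$, call every self *open*. If $t\ge1$, the open selves are $(j,t')$ with $t'\ge t$.

*Step 1: selves that are not open are truthful on $E_{j,t}$.* Let $t\ge1$. An agent $l\ne j$ sees only audits, so its dice coincide with its actions. Given $E_{j,0}$, the trajectory has law $P^u$, so every possible history of $l$ occurs with positive probability. By the case $t=0$, each pure strategy that $l$ uses is truthful at all these histories when its dice are audits.

Agent $j$ files its reports of steps $0,\dots,t-1$ before it sees the die of step $t-1$. Up to that moment, play has the same law given $E_{j,t}$ as given $E_{j,t-1}$. These reports are therefore truthful by the induction hypothesis.

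*Step 2: open selves hold the reference beliefs.* Condition on $E_{j,t}$ and on the pure strategies drawn in a world. By Step 1 and obedience, agent $j$ acts according to $\sigma_j$ before step $t$, and all other actions are independent and uniform. So the joint law of trajectory and dice is the same in all worlds and for all draws.

Let $(i,t')$ be open. The probability of a trajectory together with agent $i$'s dice before step $t'$ equals the trajectory's $P^u$-probability times a factor that depends only on $h_{i,t'}$ and those dice. Hence, given everything this self knows when it reports, the trajectory has law $P^u(\cdot\mid h_{i,t'})$.

*Step 3: open selves are truthful.* A report of self $\ell$ is a distribution over values of $Y$. For $k\le K$, it has a marginal $m^k_\ell$ on $Y^k$. The truthful report has $m^k_\ell=b^k_\ell$. We show by induction on $k$ that this equality holds for all selves, in every world, almost surely on $E_{j,t}$.

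Build $\hat Y^k$ in the same way as $Y^k$, using the record and the reported marginals $m^0,\dots,m^{k-1}$ in place of the beliefs. It is a function of the transcript. We have $\hat Y^0=Y^0$, and for $k\ge1$ the hypothesis for lower levels gives $\hat Y^k=Y^k$ on $E_{j,t}$. For an open self $\ell$, consider the quadratic score

$$
B=2\,m^k_\ell(\hat Y^k)-\|m^k_\ell\|_2^2 .
$$

By Step 2, in every world,

$$
\mathbb E[B\mid E_{j,t}]=\mathbb E\big[\|b^k_\ell\|_2^2\bigm| E_{j,t}\big]-\mathbb E\big[\|m^k_\ell-b^k_\ell\|_2^2\bigm| E_{j,t}\big].
$$

The left side is the same in all worlds, because it depends only on the law of the transcript. The first term on the right is the same in all worlds by Step 2. The last term vanishes in the world of the agent to whom $\ell$ belongs, so it vanishes in every world. Together with Step 1, this completes level $k$. Level $K$ proves the Claim.

**Conclusion.** Take $t=H$. The Claim says that every pure strategy of agent $j$ used in the alibi behaves like $\sigma_j$ against uniformly acting opponents, for all values of $j$'s dice. Any history and dice that $\sigma_j$ can encounter against any opponents also have positive probability against uniform ones. Hence each such strategy behaves like $\sigma_j$ against all opponents, and play in every world has the law of $\sigma$.

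It follows that $\sum_iV_i(\sigma_i,\rho^i)=W(\sigma)$ for every alibi. By Lemma 5, some audited contract secures a vector with sum $W(\sigma)\ge\sum_ic_i$. After adding a constant zero-sum transfer, it secures $c$. ∎

### A.3 Proof of Theorem 4, Part 2

We use three properties of the construction in Section 4.1.

- The record and every $g_{j,t}$ are functions of $Y$, because they are components of $Y^{K+1}$.
- Under $P^u$, the conditional law of $Y$ given $h_{i,t}$ is $g_{i,t}$.
- The value of $g_{i,t}$ determines $g_{i,t'}$ for $t'<t$. Indeed, $g_{i,t'}$ is a function of both $Y$ and $h_{i,t}$, so $g_{i,t}$ gives its true value probability one.

Fix an audited contract. Call a pure strategy *grounded* if each report and action depends only on the current $g_{i,t}$ and the dice that the agent has seen. The game restricted to grounded strategies is finite, so it has a mixed Nash equilibrium. For each draw of pure strategies and dice, the actions follow a grounded policy profile. The welfare of this equilibrium is therefore at most $\mathrm{OPT}^{\mathrm g}$. It remains to show that each agent $i$ has a grounded best response among all its strategies.

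Let $\mathbb E^u$ denote expectation when the trajectory has law $P^u$ and the dice $D$ are drawn independently of it. The law induced by a pure profile has density

$$
\prod_j\prod_{t<H}|A_j|\,\mathbf 1\{a_{j,t}\text{ is the action that }j\text{'s strategy selects}\}.
$$

For $j\ne i$, these factors and $j$'s reports are functions of $(Y,D)$. Rewards are contractible, so $i$'s payoff is a function of $Y$, $D$ and the reports. After averaging over the others' strategies, there is thus a function $F$ such that every pure strategy of agent $i$ has value

$$
\mathbb E^u\Big[F(Y,D,m_{i,0},\dots,m_{i,H})\prod_{t<H}|A_i|\,\mathbf 1\{a_{i,t}\text{ is the action selected}\}\Big],
$$

where the $m_{i,t}$ are its reports.

We maximize this by backward induction, treating earlier reports as fixed arguments. Let $D_{i,<t}$ denote agent $i$'s dice before step $t$. The optimal continuation values are

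$$
J_H=\max_{m_{i,H}}\mathbb E^u\big[F\bigm| h_{i,H},D_{i,<H}\big],
$$

$$
J_t=\max_{m_{i,t}}\ \mathbb E^u\Big[\max_{\alpha\in A_i}\mathbb E^u\big[\,|A_i|\,\mathbf 1\{a_{i,t}=\alpha\}\,J_{t+1}\bigm| h_{i,t},D_{i,\le t}\big]\Bigm| h_{i,t},D_{i,<t}\Big].
$$

By the second property and the independence of the dice, the expectation defining $J_H$ depends on $h_{i,H}$ only through $g_{i,H}$. Suppose that $J_{t+1}$ depends on the history only through $g_{i,t+1}$. By the first property, the inner integrand in $J_t$ is then a function of $Y$, the dice and the fixed reports. Its conditional expectation depends on $h_{i,t}$ only through $g_{i,t}$, and so does the outer expectation.

All maximizers can therefore be chosen as functions of $g_{i,t}$, the dice seen and the earlier reports. By the third property, the earlier reports are themselves functions of $g_{i,t}$ and the dice seen. So agent $i$ has a grounded best response, and the restricted equilibrium is a Nash equilibrium of the full game. ∎
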